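# The Kesten–Stigum Bound Is the Threshold for Concavity of the Branch-length Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

We study maximum likelihood estimation of the edge parameters of the two-state symmetric model on a known binary tree with $n$ leaves. Clancy, Lyu and Roch showed that the log-likelihood is strongly concave on a box around the truth whose side does not depend on the tree. They assumed very small mutation probabilities and a number of samples exponential in the diameter. We determine exactly when such a box exists. For edge parameters bounded away from $0$ and $1$, the population log-likelihood has one if and only if ancestral states are uniformly reconstructible. Thus it has one on every tree throughout the Kesten–Stigum regime $\theta>1/\sqrt2$, and none on complete trees with $\theta\le1/\sqrt2$.

When the box exists, $O(n^2)$ samples suffice on any topology for three conclusions: the empirical log-likelihood is strongly concave there, its global maximizer is unique, and coordinate maximization from a nearby point reaches it at a rate independent of the tree. As the Kesten–Stigum bound is approached, $n^{1+o(1)}$ samples suffice, and $n^{1-o(1)}$ are necessary for concavity.

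## 1 Introduction

Maximum likelihood is the default way to fit a model with hidden variables, although summing out those variables usually destroys concavity. One way to explain the success of local optimization is to find a region around the true parameter, not shrinking with the dimension, on which the log-likelihood is still strongly concave. Such regions are typically obtained by perturbing a limit in which the hidden variables are essentially observed. That method cannot tell us where the phenomenon ends.

We locate this boundary for branch-length estimation under the Cavender–Farris–Neyman (CFN) model. A spin is broadcast along a tree and observed at the leaves, and one must estimate the correlation $\theta_e$ across each edge. Phylogenetic software does this by maximizing over one edge at a time (Felsenstein, 1981; Guindon & Gascuel, 2003). Clancy, Lyu & Roch (2025a,b) justified the procedure when all mutation probabilities have the same very small order $\delta$. Their regime is a small part of the Kesten–Stigum regime $\theta_e>1/\sqrt2$, which allows mutation probabilities up to about $0.146$. Near the end of that range, the leaves reveal almost nothing about deep ancestral states.

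### 1.1 Contribution

- (*Population landscape*, Thm. 3.2 and Cor. 3.3) A tree-independent box of concavity exists if and only if ancestral states are uniformly reconstructible. The Kesten–Stigum bound is the exact threshold.
- (*Empirical landscape*, Thm. 3.4) On every topology, $O(n^\gamma)$ samples give strong concavity on the box. Here $\gamma\le2$, and $\gamma$ approaches $1$ at the threshold.
- (*Lower bound*, Thm. 3.5) Close to the threshold, $n^{1-\varepsilon}$ samples leave the empirical log-likelihood non-concave, even on a polynomially small box.
- (*Statistical and computational guarantees*, Thms. 3.6 and 3.7) The maximizer over all of $[0,1]^E$ is unique and within $O(\sqrt{n/m})$ of the truth, given $m$ samples. Coordinate maximization converges to it at a tree-independent rate.

The positive results come from three steps.

**Step 1.** Construct a flow on the tree that measures the influence of each vertex on the posterior at the root, and show that it loses a fixed fraction at every level.

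**Step 2.** Prove a cancellation inequality, and deduce that small errors in all the edge parameters do not accumulate.

**Step 3.** Turn these estimates into operator norm bounds, and bound the Fisher information from below with test statistics. No diagonal dominance is required.

### 1.2 Related Works

Phylogenetic likelihoods can have several maxima (Steel, 1994; Chor et al., 2000). For Gaussian latent trees, Dagan, Daskalakis & Kandiros (2022) proved that the population likelihood has a unique non-trivial stationary point.

Three papers are closest to ours. Clancy, Lyu, Roch & Sly (2025) showed that posterior means tolerate inexact parameters when $\delta$ is small ($\delta\le1/1190$ in their example), and asked how far toward the Kesten–Stigum bound this extends. Clancy, Lyu & Roch (2025a) deduced that the population Hessian is diagonally dominant. Clancy, Lyu & Roch (2025b) then obtained finite-sample guarantees, for the maximizer confined to the box, from $(C/\delta)^{\operatorname{diam}(T)+8}$ samples. These authors suggest that logarithmically many samples should give concavity for small $\delta$ (2025a, §2.4). We do not address that case, but Theorem 3.5 shows that no such statement holds throughout the Kesten–Stigum regime.

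The bound of Kesten & Stigum (1966) is the threshold for reconstructing the root (Bleher, Ruiz & Zagrebnov, 1995; Evans et al., 2000). It also governs the sequence length needed to recover the topology (Mossel, 2004; Daskalakis, Mossel & Roch, 2011), including by maximum likelihood with discretized lengths (Roch & Sly, 2017). Those results do not concern the curvature of the likelihood.

Stability of belief propagation under noise at the leaves was proved by Mossel, Neeman & Sly (2016) for strong signals and by Yu & Polyanskiy (2022) in general. We need exponential estimates, uniform over inhomogeneous trees, with errors on every edge. Our lower bound is related in spirit to the fragility of root inference under adversarial changes at the leaves (Hopkins & Li, 2024). Other borrowed arguments are credited where they are used.

## 2 The Branch-length Estimation Problem

### 2.1 Problem Statement

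Let $T=(V,E)$ be a tree with $n\ge4$ leaves whose other vertices have degree $3$. For $\theta\in[0,1]^E$, the law $\mathbb P_\theta$ on $\sigma\in\{\pm1\}^V$ is defined as follows. The spin at one vertex is uniform. Independently, the products $\xi_e=\sigma_x\sigma_y$ over the edges $e=\{x,y\}$ are independent with means $\theta_e$.

We observe the leaf spins of $m$ independent samples from $\mathbb P=\mathbb P_{\theta^*}$. Let $\ell(\theta;\sigma)$ be the log-probability under $\mathbb P_\theta$ of the leaf spins of $\sigma$, and put
$$\ell_m(\theta)=\frac1m\sum_{j=1}^m\ell(\theta;\sigma^{(j)}),\qquad \ell_\infty(\theta)=\mathbb E\,\ell(\theta;\sigma).$$
Their Hessians are $\widehat{\mathbf H}$ and $\mathbf H$, respectively. We write
$$B(r)=\{\theta\in[0,1]^E:\|\theta-\theta^*\|_\infty\le r\}.$$
The *complete tree* $\mathbb T_d$ has a central vertex whose three neighbors are roots of complete binary trees of height $d$. It has $n=3\cdot2^d$ leaves.

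## 3 Statement of Results

### 3.1 Assumptions

Deleting an edge at $u$ leaves a component $T_u$ rooted at $u$, called a *descendant subtree*. Let $\mathcal D_u$ denote the observed spins in it.

**Definition 3.1 (Magnetization and reconstructibility).** The magnetization of $T_u$ is $Z_u(\theta)=\mathbb E_\theta[\sigma_u\mid\mathcal D_u]$, evaluated on data drawn from $\mathbb P$. Put $Z_u=Z_u(\theta^*)$ and $q_u=\mathbb EZ_u^2$. Let $\kappa(T,\theta^*)$ be the minimum of $q_u$ over all descendant subtrees.

Fix $0<a\le b<1$ and $\kappa_0>0$.

**Assumption A1.** $\theta^*\in[a,b]^E$ and $\kappa(T,\theta^*)\ge\kappa_0$.

If $a>1/\sqrt2$, the second condition is automatic on every tree, with $\kappa_0=2-a^{-2}$ (Appendix A).

### 3.2 Comments on Notation

Fix also $\gamma\in(1,2]$ with $2^\gamma>4b^2$. The choice $\gamma=2$ is always allowed. Unless stated otherwise, the positive constants $c,C,r$ and $\lambda<1$ depend only on $a,b,\kappa_0,\gamma$, and never on the tree. The constants $c,C$ may change from line to line, and subscripts such as $C_D$ indicate further dependence. We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_2$ for the norm of $L^2(\mathbb P)$.

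### 3.3 Population Likelihood Landscape

**Theorem 3.2 (Concavity is equivalent to reconstructibility).**

(i) *Under A1, there are $r,c,C$ such that all eigenvalues of $\mathbf H(\theta)$ lie in $[-C,-c]$ for every $\theta\in B(r)$.*

(ii) *For every $r>0$ there is $\kappa_1=\kappa_1(a,b,r)>0$ such that, if $\theta^*\in[a,b]^E$ and $\kappa(T,\theta^*)<\kappa_1$, then $\ell_\infty$ is not concave on $B(r)$.*

**Corollary 3.3 (Sharp threshold).** *If $a>1/\sqrt2$, the conclusion of (i) holds for every binary tree and every $\theta^*\in[a,b]^E$. If $0<\vartheta\le1/\sqrt2$ and $r>0$, then on $\mathbb T_d$ with $\theta^*\equiv\vartheta$, the function $\ell_\infty$ fails to be concave on $B(r)$ for all large $d$.*

### 3.4 Empirical Likelihood Landscape

From now on $r$ is the radius in Theorem 3.2(i).

**Theorem 3.4 (Finite-sample landscape).** *Assume A1 and let $\varepsilon\in(0,1)$. Suppose that*
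$$m\ge Cn^\gamma\log(2/\varepsilon).\tag{1}$$
*With probability at least $1-\varepsilon$, all eigenvalues of $\widehat{\mathbf H}(\theta)$ lie in $[-C,-c]$, simultaneously for all $\theta\in B(r)$.*

As $b\downarrow1/\sqrt2$ we may let $\gamma\downarrow1$. This limiting exponent is optimal.

**Theorem 3.5 (Nearly linear lower bound).** *For every $\varepsilon\in(0,1)$ there is $\vartheta_\varepsilon>1/\sqrt2$ with the following property. Fix $\vartheta\in(1/\sqrt2,\vartheta_\varepsilon]$ and take $\theta^*\equiv\vartheta$ on $\mathbb T_d$. For all large $d$ and all $1\le m\le n^{1-\varepsilon}$,*
$$\mathbb P\Big(\sup_{\theta\in B(n^{-\varepsilon/5})}\lambda_{\max}\big(\widehat{\mathbf H}(\theta)\big)\ge1\Big)\ge1-\varepsilon .$$

### 3.5 Statistical and Computational Guarantees

**Theorem 3.6 (Statistical guarantee).** *Assume A1 and (1). With probability at least $1-3\varepsilon$, the function $\ell_m$ has a unique maximizer $\hat\theta$ on $[0,1]^E$. It lies in $B(r/4)$, and*
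$$\|\hat\theta-\theta^*\|\le C\sqrt{n\log(2/\varepsilon)/m}.$$

A *sweep* of coordinate maximization on a box $Q$ visits every edge once, in any order, and maximizes $\ell_m$ over that coordinate within $Q$. Let $\theta^k$ be the result of $k$ sweeps from $\theta^0$.

**Theorem 3.7 (Computational guarantee).** *Assume A1 and (1). With probability at least $1-3\varepsilon$, the conclusion of Theorem 3.6 holds and*
$$\|\theta^k-\hat\theta\|\le Ce^{-ck}\|\theta^0-\hat\theta\|\qquad\text{for all }k\ge0,$$
*whenever one of the following holds:*

(a) *$Q=[0,1]^E$ and $\|\theta^0-\theta^*\|\le c$;*

(b) *$Q=\{\theta:\|\theta-\theta^0\|_\infty\le r/2\}$ and $\theta^0\in B(r/4)$.*

*If $a>1/\sqrt2$ and $\gamma=2$, a four-point estimator computed from leaf correlations lies in $B(r/4)$ with probability at least $1-\varepsilon$.*

In the Kesten–Stigum regime, a starting point can therefore be computed from the same data.

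## 4 Sketch of Proofs

Complete proofs are in the appendices.

### 4.1 Sensitivity of the Magnetization

Write $s\oplus t=(s+t)/(1+st)$. In a rooted subtree, $\theta_v$ denotes the parameter of the edge above $v$. If $u$ has children $1,2$, Bayes' rule gives (see Borgs et al., 2006)
$$Z_u(\theta)=\theta_1Z_1(\theta)\oplus\theta_2Z_2(\theta).\tag{2}$$

Fix a descendant subtree $T_\rho$. For $v\in T_\rho$, let $|v|$ be its depth and let $\pi_v$ be the product of $\theta^*$ along the path from $\rho$ to $v$. Freeze the magnetizations that enter this path from the side. Then (2), at $\theta^*$, gives $Z_\rho=F_v(Z_v)$ for a random increasing function $F_v$. Put
$$J_v=F_v'(Z_v),\qquad K_v=F_v'(0).$$

**Lemma 4.1 (Decay of influence).** *Under A1, $\sum_{|v|=d}\pi_v\,\mathbb EK_v\le C\lambda^d$ for all $d\ge0$.*

The weight $\pi_v$ is what permits decay down to the threshold. Second moments supply this weight, because $K_v\le\pi_v$. The next lemma shows that first moments supply it too.

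**Lemma 4.2 (Cancellation).** *If $\varphi$ is Lipschitz on $[-1,1]$ and $\Delta$ is an odd function of $\mathcal D_v$, then*
$$\big|\mathbb E[\varphi(Z_\rho)J_v\Delta]\big|\le\frac{\operatorname{Lip}(\varphi)}{1-b^2}\;\pi_v\,\mathbb EK_v\;\mathbb E|\Delta|.$$

Together, these estimates control the errors caused by inexact parameters.

**Lemma 4.3 (Stability).** *Under A1 there is a constant $r_0>0$ such that $\|Z_u(\theta)-Z_u\|_2\le C\|\theta-\theta^*\|_\infty$ for every descendant subtree and every deterministic $\theta\in B(r_0)$.*

### 4.2 Sketch of the Proof of Thm. 3.2

Influences are submultiplicative along paths, so their decay in mean square implies a bound in operator norm. For each edge we construct a statistic whose mean responds, to first order, to that edge alone. The covariance matrix of these statistics has bounded norm, which bounds the Fisher information from below. Lemma 4.3 extends the bound to a box.

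For the converse, we reduce the parameters on $k$ levels of a poorly reconstructed subtree by a factor $s<1$. Two diagonal entries of $\mathbf H$ then acquire a factor $s^{2k}$, while the entry between them acquires only $s^k$.

### 4.3 Sketch of the Proofs of Thms. 3.4–3.7

Entrywise concentration gives Theorem 3.4 and controls the interactions within a sweep. The test statistics also separate $\theta^*$ from every parameter outside the box, which locates the global maximizer.

For Theorem 3.5, we shift each pendant parameter in proportion to the sum of the spins observed at its leaf. Each sample sees the other samples' contributions as independent errors, which Lemma 4.3 controls. It sees its own contribution as a uniform external field, which grows by a factor close to $\sqrt2$ per level. One choice of $\theta$ therefore drives most samples to the same pattern at the center, and we choose a pattern with positive curvature.

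## Conclusion

Ancestral reconstruction is exactly what makes the population likelihood concave on a tree-independent box. Wherever it holds, polynomially many samples give a unique maximum likelihood estimate that coordinate maximization finds quickly.

We have not tracked how the constants behave as $b\to1$. Our negative results concern concavity, and do not show that coordinate maximization fails. They do show that a guarantee with logarithmically many samples near the threshold cannot rest on concavity over a fixed box.

---

# Supplementary Material

Fix $\bar b$ with $\max(b,1/\sqrt2)<\bar b<2^{\gamma/2-1}$. All radii in the positive results are taken small enough that the corresponding boxes lie in $[a/2,\bar b]^E$.

## A Basic Properties of the Magnetization

**Symmetry.** Magnetizations are odd functions of the data. An even function of the spins in a connected subgraph depends only on the variables $\xi_e$ in that subgraph. This gives the independence assertions used below.

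**Change of measure.** Suppose two sets of spins $\mathcal D,\mathcal D'$ are conditionally independent given $\sigma_u$. Bayes' rule gives $\mathbb P(\mathcal D\mid\sigma_u)=\mathbb P(\mathcal D)(1+\sigma_u\mathbb E[\sigma_u\mid\mathcal D])$. Hence
$$\mathbb P(\mathcal D,\mathcal D')=\mathbb P(\mathcal D)\,\mathbb P(\mathcal D')\big(1+\mathbb E[\sigma_u\mid\mathcal D]\,\mathbb E[\sigma_u\mid\mathcal D']\big).\tag{3}$$

**Derivatives.** The same identity under $\mathbb P_\theta$ gives, for $e=\{x,y\}$,
$$\partial_e\ell(\theta;\sigma)=\frac{Z_x(\theta)Z_y(\theta)}{1+\theta_eZ_x(\theta)Z_y(\theta)}.\tag{4}$$
At a vertex with neighbors $1,2,3$, put $Y_i=\theta_iZ_i(\theta)$. As a function of $\theta_1,\theta_2,\theta_3$, the likelihood is proportional to
$$\mathcal N=\tfrac12\textstyle\prod_i(1+Y_i)+\tfrac12\prod_i(1-Y_i)=1+Y_1Y_2+Y_1Y_3+Y_2Y_3 .$$
Therefore
$$\theta_1^2\,\partial_1^2\ell=-\frac{Y_1^2(Y_2+Y_3)^2}{\mathcal N^2},\qquad\theta_1\theta_3\,\partial_1\partial_3\ell=\frac{Y_1Y_3(1-Y_2^2)}{\mathcal N^2}.\tag{5}$$

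**Fields.** In terms of the *field* $h=\operatorname{artanh}Z$, recursion (2) reads $h_u=g_{\theta_1}(h_1)+g_{\theta_2}(h_2)$. Here $g_\theta(h)=\operatorname{artanh}(\theta\tanh h)$, and
$$\theta\operatorname{sech}^2h\le g_\theta'(h)\le\theta.\tag{6}$$

Put $\Gamma(q)=q/(1-q)$. The first inequality below is a form of the conductance bound of Evans et al. (2000). We also need a strict version.

**Lemma A.1.** *Let $u$ have children $1,2$, and put $w_i=(\theta_i^*)^2q_i$. Then*
$$\Gamma(q_u)\ge\Gamma(w_1)+\Gamma(w_2),\qquad q_u\le w_1+w_2-w_1w_2.$$
*Under A1, if some child is not a leaf, then $\Gamma(w_1)+\Gamma(w_2)\le\lambda\,\Gamma(q_u)$.*

*Proof.* Put $Y_i=\theta_i^*Z_i$ and $f(s,t)=(1-s)(1-t)/(1-st)$. By (2),
$$1-Z_u^2=\frac{(1-Y_1^2)(1-Y_2^2)}{(1+Y_1Y_2)^2}.\tag{7}$$
By (3), $|Y_1|$ and $|Y_2|$ are independent. Given them, $Y_1Y_2=\pm p$ with probabilities $(1\pm p)/2$, where $p=|Y_1Y_2|$. Thus
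$$1-q_u=\mathbb Ef(Y_1^2,Y_2^2)\ge(1-w_1)(1-w_2).$$
We have $\partial_s^2f=-2t(1-t)^2/(1-st)^3\le-2t(1-t)^2$, and $f$ is symmetric. Jensen's inequality in $t$, followed by Taylor's theorem in $s$, gives
$$1-q_u\le f(w_1,w_2)-w_2(1-w_2)^2\operatorname{Var}(Y_1^2).$$
Since $1/f(s,t)=1+\Gamma(s)+\Gamma(t)$ and $f\le1$, it follows that
$$\Gamma(q_u)\ge\Gamma(w_1)+\Gamma(w_2)+w_2(1-w_2)^2\operatorname{Var}(Y_1^2).$$

For the strict version, (7) shows that the conditional variance of $Z_u^2$ given $|Y_1|,|Y_2|$ is
$$\frac{4(1-Y_1^2)^2(1-Y_2^2)^2p^2}{(1-p^2)^3}\ge4(1-b^2)^4p^2.$$
Under A1 we have $w_i\in[a^2\kappa_0,b^2]$, so $\operatorname{Var}(Z_u^2)\ge c$ for every non-leaf $u$. Apply this to a non-leaf child, labeled $1$, and use $\Gamma(w_i)\le\Gamma(b^2)$. ∎

*Proof of Corollary 3.3, given Theorem 3.2.* Suppose $a>1/\sqrt2$. The number $q=2-a^{-2}$ satisfies $2\Gamma(a^2q)=\Gamma(q)$. Induction from the leaves gives $\kappa\ge q$.

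On $\mathbb T_d$ with $\theta^*\equiv\vartheta$, let $q_{(i)}$ be the value of $q_u$ for a complete subtree of height $i$. Then $q_{(i+1)}\le2\vartheta^2q_{(i)}-\vartheta^4q_{(i)}^2$. Iterating this increasing map gives
$$\limsup_{i\to\infty}q_{(i)}\le\max\{0,(2\vartheta^2-1)/\vartheta^4\}.\tag{8}$$
So $\kappa\to0$ as $d\to\infty$ when $\vartheta\le1/\sqrt2$. ∎

## B Proofs of the Sensitivity Estimates

Let $\mathcal D_v^c$ be the observed spins in $T_\rho\setminus T_v$, and put $W_v=\mathbb E[\sigma_v\mid\mathcal D_v^c]\in[-b,b]$. Bayes' rule gives
$$F_v(z)=\frac{\mathbb E[\sigma_\rho\mid\mathcal D_v^c]+z\,\mathbb E[\sigma_\rho\sigma_v\mid\mathcal D_v^c]}{1+W_vz},\qquad F_v'(z)=\frac{K_v}{(1+W_vz)^2}.$$
The variable $K_v=\operatorname{Cov}(\sigma_\rho,\sigma_v\mid\mathcal D_v^c)$ is even in $\mathcal D^c_v$, and $W_v$ is odd. By (6), $0<K_v\le\pi_v$.

Define
$$(\mathcal L_v\varphi)(z)=\mathbb E\big[(1+W_vz)F_v'(z)\,\varphi(F_v(z))\big].$$
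By (3),
$$\mathbb E[\varphi(Z_\rho)J_v\mid\mathcal D_v]=(\mathcal L_v\varphi)(Z_v).\tag{9}$$
By symmetry, the function $\psi_v=\mathcal L_v1$ equals
$$\psi_v(z)=\mathbb E\frac{K_v}{1-W_v^2z^2}.\tag{10}$$
It is even, nondecreasing in $|z|$, and lies between $\mathbb EK_v$ and $\mathbb EK_v/(1-b^2)$.

### B.1 Proof of Lemma 4.1

Put $G_v=\mathbb E[J_v(1-Z_v^2)]$. Let $v$ be a child of $u$, and write $\theta=\theta_v^*$. The chain rule and (7) give
$$J_v(1-\theta^2Z_v^2)=\theta J_u(1-Z_u^2).$$
Hence, by (9),
$$G_v=\mathbb E[(1-Z_v^2)\psi_v(Z_v)],\qquad\theta G_u=\mathbb E[(1-\theta^2Z_v^2)\psi_v(Z_v)].\tag{11}$$
Since $\psi_v$ is nondecreasing in $|z|$, Chebyshev's association inequality gives
$$\tilde q:=\frac{\mathbb E[Z_v^2\psi_v(Z_v)]}{\mathbb E\psi_v(Z_v)}\ge q_v.$$
Therefore
$$G_v=\theta G_u\frac{1-\tilde q}{1-\theta^2\tilde q}\le\theta G_u\frac{1-q_v}{1-\theta^2q_v}.$$

For non-leaf $v$, define the flow $I_v=\pi_vG_v\Gamma(q_v)$. The last display says that $I_v\le\pi_uG_u\Gamma(\theta^2q_v)$. By Lemma A.1, the sum of $I_v$ over the non-leaf children of $u$ is at most $\lambda I_u$. Also $I_\rho=q_\rho\le1$. So the total flow at depth $d$ is at most $\lambda^d$.

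Finally, for any child $v$ of $u$, (10) and (11) give $\mathbb EK_v\le G_u/(1-b^2)$. Thus $\pi_v\mathbb EK_v\le I_u/(\kappa_0(1-b^2))$. Summing over $|v|=d$ proves the lemma. ∎

### B.2 Proof of Lemma 4.2

Let $v$ be a child of $u$ with sibling $v'$. Put $\theta=\theta_v^*$ and $Y=\theta^*_{v'}Z_{v'}$. We first check that
$$(\mathcal L_v\varphi)(z)=\theta\,(\mathcal V\mathcal L_u\varphi)(\theta z),\quad\text{where}\quad(\mathcal Vf)(y)=\mathbb E\Big[\frac{1-Y^2}{1+yY}f(y\oplus Y)\Big].\tag{12}$$
By (3), the law of $\mathcal D_v^c=(\mathcal D_u^c,\mathcal D_{v'})$ has density $1+W_uY$ with respect to the product of its marginals. Moreover, $W_v=\theta(W_u\oplus Y)$ and $F_v(z)=F_u(y\oplus Y)$ with $y=\theta z$. Now (12) follows from the chain rule and the identity
$$(1+W_uY)(1+W_vz)=(1+yY)\big(1+W_u(y\oplus Y)\big).$$

For a function $f$ on $(-1,1)$, put $\tilde f(h)=f(\tanh h)/\cosh h$. Call a pair $(\varphi,\psi)$, with $\varphi$ odd and $\psi$ even and positive, *$\tau$-balanced* if
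$$|\tilde\varphi(h)-\tilde\varphi(h')|\le\tau\tanh\Big(\frac{|h-h'|}2\Big)\big(\tilde\psi(h)+\tilde\psi(h')\big)\quad\text{for all }h,h'\in\mathbb R.\tag{13}$$
Taking $h'=-h$ gives
$$|\varphi(z)|\le\tau|z|\psi(z).\tag{14}$$
By symmetry, it suffices to check (13) for $h\ge|h'|$. Put $z=\tanh h$, $z'=\tanh h'$ and
$$p=p(z,z')=\frac{\cosh h}{\cosh h+\cosh h'}\in[\tfrac12,1).$$
Then $\tanh((h-h')/2)=pz-(1-p)z'$, and (13) becomes
$$|(1-p)\varphi(z)-p\varphi(z')|\le\tau\big(pz-(1-p)z'\big)\big((1-p)\psi(z)+p\psi(z')\big).\tag{15}$$

We establish three facts.

*(a) If $\varphi$ is odd and $\tau$-Lipschitz, then $(\varphi,1)$ is $\tau$-balanced.* The left side of (15) is at most
$$\tau\big[(1-p)(z-z')+(2p-1)|z'|\big]\le\tau\big(pz-(1-p)z'\big).$$

*(b) If $(\varphi,\psi)$ is $\tau$-balanced, so is $(\mathcal V\varphi,\mathcal V\psi)$.* With $w=\operatorname{artanh}Y$, the addition formula for $\cosh$ gives
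$$\widetilde{\mathcal Vf}(h)=\mathbb E[\operatorname{sech}(w)\tilde f(h+w)].$$
This is convolution with a symmetric positive measure. It preserves parity and the translation-invariant condition (13).

*(c) If $(\varphi,\psi)$ is $\tau$-balanced and $\psi$ is nondecreasing on $[0,\theta]$, then $(\varphi(\theta\,\cdot),\psi(\theta\,\cdot))$ is $\theta\tau$-balanced.* Let $z\ge|z'|$, and put $y=\theta z$ and $y'=\theta z'$. Consider (15) at $(y,y')$, with $p$ as a free variable. It holds at $p=p(y,y')$ by hypothesis. It holds at $p=1$ by (14), since $|y'|\le y$.

Its left side is convex in $p$. Its right side is concave, being $\tau$ times a product of affine functions with slopes $y+y'\ge0$ and $\psi(y')-\psi(y)\le0$. So it holds for all $p\in[p(y,y'),1]$. This interval contains $p(z,z')$, because
$$\frac{1-\theta^2z'^2}{1-\theta^2z^2}\le\frac{1-z'^2}{1-z^2}.$$
Since $py-(1-p)y'=\theta(pz-(1-p)z')$, this proves (c).

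Now let $\varphi$ be as in the lemma. Its even part contributes nothing, so we may assume it is odd. We apply (a)–(c) inductively using (12). The monotonicity required in (c) follows from (10), since $\theta(\mathcal V\psi_u)(\theta z)=\psi_v(z)$. We find that $(\mathcal L_v\varphi,\psi_v)$ is $\operatorname{Lip}(\varphi)\pi_v$-balanced. By (14) and continuity,
$$|\mathcal L_v\varphi|\le\operatorname{Lip}(\varphi)\,\pi_v\psi_v\quad\text{on }[-1,1].$$
Equations (9) and (10) finish the proof. ∎

### B.3 Proof of Lemma 4.3

Put $s=\|\theta-\theta^*\|_\infty$ and $\Delta_v=Z_v(\theta)-Z_v$. Fix a depth $D$. Let $t=\max_{|v|=D}\|\Delta_v\|_2$, with $t=0$ if there is no such vertex. Below, $v$ and $v'$ range over depth $D$.

The magnetization at $\rho$ is a function of the parameters in the top $D$ levels, the magnetizations at depth $D$, and any shallower leaf spins. Its first and second derivatives are at most $C_D$. Changing one input at a time gives
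$$\Big|\Delta_\rho-\sum_vX_v\Big|\le C_D\Big(s+\sum_{v\ne v'}|\Delta_v\Delta_{v'}|\Big),\qquad X_v=F_v(Z_v+\Delta_v)-F_v(Z_v).$$
The variables $|\Delta_v|$ are independent, so the right side has $L^2$ norm at most $C_D(s+t^2)$. It remains to estimate $\mathbb E(\sum_vX_v)^2$.

*Diagonal terms.* We have $|X_v|\le CK_v|\Delta_v|$, and $K_v$ is independent of $|\Delta_v|$. Since $K_v\le\pi_v$, Lemma 4.1 gives $\sum_v\mathbb EX_v^2\le C\lambda^Dt^2$.

*Cross terms.* Since $X_v=J_v\Delta_v+O(\Delta_v^2)$, for $v\ne v'$ we have
$$\mathbb E[X_vX_{v'}]=\mathbb E[J_vJ_{v'}\Delta_v\Delta_{v'}]+O(t^3).$$
Consider the pairs whose last common ancestor is a given vertex $u$, of depth $j$ and with children $1,2$. Put
$$R_i=\sum_{v\in T_i}J_v^{(i)}\Delta_v,$$
where $J^{(i)}_v$ is defined with $i$ as the root. Lemmas 4.1 and 4.2 give, for every Lipschitz $\varphi$,
$$|\mathbb E[\varphi(Z_i)R_i]|\le C\lambda^{D-j}t\operatorname{Lip}(\varphi).\tag{16}$$

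Write $Z_u=\zeta(Z_1,Z_2)$ for recursion (2). By (3), $\mathbb E[J_u^2\mid\mathcal D_u]=\chi(Z_u)$, where $\chi(z)=\mathbb E[K_u^2(1+W_uz)^{-3}]$. By the chain rule and (3) again, the main terms of these pairs sum to
$$2\,\mathbb E_\otimes[\Psi(Z_1,Z_2)R_1R_2],\qquad\Psi=(1+\theta_1^*\theta_2^*z_1z_2)\,\chi(\zeta)\,\partial_1\zeta\,\partial_2\zeta .$$
Here $\mathcal D_1$ and $\mathcal D_2$ are independent under $\mathbb E_\otimes$, with their usual marginals.

Since $|W_u|\le b$, we have $|\partial_1\partial_2\Psi|\le C\,\mathbb EK_u^2$. Apply (16) to $\partial_2\Psi(\cdot,z_2)$. This bounds the Lipschitz constant of $z_2\mapsto\mathbb E[\Psi(Z_1,z_2)R_1]$, to which we apply (16) again. The result is
$$|\mathbb E_\otimes[\Psi R_1R_2]|\le C\lambda^{2(D-j)}t^2\,\pi_u\mathbb EK_u.$$
By Lemma 4.1, the sum over $u$ is at most $Ct^2\sum_{j<D}\lambda^{2D-j}\le C\lambda^Dt^2$.

*Conclusion.* Since $t\le2$, we have shown that
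$$\|\Delta_\rho\|_2\le C\lambda^{D/2}t+C_D(s+t^{3/2}).$$
Choose $D$ with $C\lambda^{D/2}\le1/4$, and then $r_0$ with $C_D(2C_Dr_0)^{1/2}\le1/4$. For $s\le r_0$, the bound $t\le2C_Ds$ implies $\|\Delta_\rho\|_2\le2C_Ds$. Induction on the size of the subtree completes the proof. ∎

## C Proof of the Population Landscape Theorem

### C.1 Influence Matrices

The first lemma adapts an argument of Haagerup (1979). For a matrix $A$ indexed by vertices, $A^{(d)}$ keeps the entries at distance $d$ and sets the others to zero. For edges $e,f$ with closest endpoints $u,v$, we write $A_{ef}=A_{uv}$ and $\operatorname{dist}(e,f)=\operatorname{dist}(u,v)$.

**Lemma C.1.** *Let $A$ be symmetric and nonnegative with unit diagonal. Suppose that $A_{uw}\le A_{uv}A_{vw}$ whenever $v$ lies between $u$ and $w$, and that*
$$\sum_{v:\operatorname{dist}(u,v)=d}A_{uv}^2\le C_0\varrho^{2d}\quad\text{for all }u,d.$$
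*Then $\|A^{(d)}\|\le C_0(d+1)\varrho^d$. The edge-indexed matrix satisfies the same bound with an extra factor $6$.*

*Proof.* Root the tree. Let $S_i(v)$ be the set of descendants $i$ levels below $v$. For $x\ge0$, group pairs by their last common ancestor and apply Cauchy–Schwarz:
$$x^\top A^{(d)}x\le\sum_{i+j=d}\sum_v\Big(\sum_{u\in S_i(v)}A_{vu}x_u\Big)\Big(\sum_{w\in S_j(v)}A_{vw}x_w\Big)\le C_0\varrho^d\sum_{i+j=d}\sum_v\|x_{S_i(v)}\|\,\|x_{S_j(v)}\|.$$
For fixed $i$ the sets $S_i(v)$ are disjoint, so each sum over $v$ is at most $\|x\|^2$. For a vector $y$ on edges, apply this to $x_u=\sum_{e\ni u}|y_e|$, which has $\|x\|^2\le6\|y\|^2$. ∎

Consider the path from $u$ to $v\neq u$, with parameters $\theta_1,\dots,\theta_d$. Let $w_1,\dots,w_{d-1}$ be the fields contributed by the side subtrees at its interior vertices, computed at $\theta$. Define
$$\Phi_{uv}(h)=g_{\theta_1}\big(w_1+g_{\theta_2}(w_2+\dots+g_{\theta_d}(h))\big),\qquad M_{uv}(\theta)=\sup_h\Phi_{uv}'(h),$$
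and $M_{uu}=1$. By (6), $M_{uv}\le\bar b^{\operatorname{dist}(u,v)}$.

Suppose that $f$ is an edge of a descendant subtree $T_u$, with upper endpoint $v$. The magnetization $Z_u(\theta)$ depends on $\theta_f$, and on the data below $f$, only through the field at $v$. That field is bounded and has bounded derivative in $\theta_f$. Hence:

> (★) We have $|\partial_fZ_u(\theta)|\le CM_{uv}(\theta)$, and reversing all spins below $f$ changes $Z_u(\theta)$ by at most $CM_{uv}(\theta)$.

With (4), this gives
$$|\partial_e\partial_f\ell(\theta;\sigma)|\le CM_{ef}(\theta)\le C\bar b^{\operatorname{dist}(e,f)}.\tag{17}$$

**Lemma C.2.** *Under A1 there are constants $r_1\in(0,r_0]$ and $\varrho<1$ such that $N_{ef}=\sup_{\theta\in B(r_1)}\|M_{ef}(\theta)\|_2$ satisfies $\|N^{(d)}\|\le C(d+1)\varrho^d$. In particular, $\|N\|\le C$.*

*Proof.* Define $N_{uv}$ for vertices in the same way. We verify the hypotheses of Lemma C.1.

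*Symmetry.* Summing over the interior spins of the path gives a positive function of $(\sigma_u,\sigma_v)$. It is proportional to $\exp(t\sigma_u\sigma_v+\alpha\sigma_u+\beta\sigma_v)$ for some $t,\alpha,\beta$. Thus
$$\Phi_{uv}(h)=\alpha+g_{\tanh t}(h+\beta),\qquad\Phi_{vu}(h)=\beta+g_{\tanh t}(h+\alpha).$$
These maps are increasing, so $M_{uv}=M_{vu}=\tanh t$.

*Submultiplicativity.* If $v$ lies between $u$ and $w$, the chain rule gives $M_{uw}\le M_{uv}M_{vw}$. The two factors are even functions of the spins in disjoint connected subgraphs, so they are independent. Hence $N_{uw}\le N_{uv}N_{vw}$.

*Decay.* The range of $\Phi_{vu}$ is centered at $\beta$, so $|\beta|\le\operatorname{artanh}\bar b$. By (6), $\Phi_{uv}'(0)\ge cM_{uv}$. If $u$ is not a leaf, then $v$ belongs to one of the three descendant subtrees rooted at $u$. In that subtree, at $\theta^*$,
$$K_v=\operatorname{sech}^2\big(w_0+\Phi_{uv}(0)\big)\,\Phi_{uv}'(0)\ge cM_{uv},$$
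where $w_0$ is the bounded field from the other child of $u$. Lemma 4.1 and $K_v\le\pi_v$ now give
$$\sum_{v:\operatorname{dist}(u,v)=D}\mathbb EM_{uv}(\theta^*)^2\le C\lambda^D.$$
For a leaf $u$, the same bound follows by passing to its neighbor.

At distance $D$, the quantity $M_{uv}=\tanh t$ is a $C_D$-Lipschitz function of the path parameters and side fields. By Lemma 4.3,
$$\sum_{v:\operatorname{dist}(u,v)=D}N_{uv}^2\le C\lambda^D+C_Dr_1.$$
Choose $D$ and then $r_1$ to make this at most $1/2$. Cutting paths into blocks of length $D$ bounds the corresponding sum at distance $d$ by $C2^{-d/D}$. Lemma C.1 applies. ∎

### C.2 Proof of Theorem 3.2(i)

We apply the four-point formula to reconstructed states, as in Mossel (2004) and Daskalakis, Mossel & Roch (2011).

Fix $e=\{x,y\}$. Let $X_1,X_2$ be the magnetizations, computed at $\theta^*$, of the two children of $x$ away from $y$. If $x$ is a leaf, put $X_1=X_2=\sigma_x$. Define $X_3,X_4$ in the same way at $y$, and put $\mu_{ij}(\theta)=\mathbb E_\theta[X_iX_j]$.

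Since the $X_i$ are odd, $\mathbb E_\theta[X_i\mid\sigma_x]=\beta_i\sigma_x$ for $i=1,2$ and some numbers $\beta_i$. The same holds at $y$ for $i=3,4$. By the Markov property,
$$\mu_{12}=\beta_1\beta_2,\quad\mu_{34}=\beta_3\beta_4,\quad\mu_{13}=\theta_e\beta_1\beta_3,\quad\mu_{24}=\theta_e\beta_2\beta_4.$$
Hence
$$\mu_{13}(\theta)\mu_{24}(\theta)=\theta_e^2\,\mu_{12}(\theta)\mu_{34}(\theta)\qquad\text{for all }\theta\in[0,1]^E.\tag{18}$$
At $\theta^*$ each $\beta_i$ is at least $a\kappa_0$. So these four means, denoted $\mu_{ij}^*$, are at least $c$. Define
$$\Xi_e=\frac{\theta_e^*}2\Big(\frac{X_1X_3}{\mu_{13}^*}+\frac{X_2X_4}{\mu_{24}^*}-\frac{X_1X_2}{\mu_{12}^*}-\frac{X_3X_4}{\mu_{34}^*}\Big).$$
Let $S=\nabla\ell(\theta^*;\sigma)$ be the score. Logarithmic differentiation of (18) gives
$$\operatorname{Cov}(\Xi_e,S_f)=\partial_f\,\mathbb E_\theta\Xi_e\big|_{\theta^*}=\mathbf 1_{e=f}.$$

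The statistic $\Xi_e$ is bounded and even, so it is a function of the independent variables $\xi_f$. Reversing $\xi_f$ amounts to reversing all spins on one side of $f$. By (★), this changes $\Xi_e$ by at most $C\sum_{e'\sim e}M_{e'f}(\theta^*)$. Here $e'\sim e$ ranges over $e$ and its at most four adjacent edges. For $z\in\mathbb R^E$, the Efron–Stein and Minkowski inequalities and Lemma C.2 give
$$\operatorname{Var}\langle z,\Xi\rangle\le C\sum_f\Big(\sum_e|z_e|\sum_{e'\sim e}N_{e'f}\Big)^2\le C\|z\|^2.$$
Consequently
$$\|z\|^4=\operatorname{Cov}(\langle z,\Xi\rangle,\langle z,S\rangle)^2\le C\|z\|^2\operatorname{Var}\langle z,S\rangle .$$
Since $\operatorname{Cov}(S)=-\mathbf H(\theta^*)$, we obtain $\lambda_{\max}(\mathbf H(\theta^*))\le-c$.

Now let $\theta\in B(r)$ with $r\le r_1$. By (17), $|\mathbf H_{ef}(\theta)|\le CN_{ef}$, so $\|\mathbf H(\theta)\|\le C$. If $\operatorname{dist}(e,f)\le D$, then (2) and (4) express $\partial_e\partial_f\ell$ as a $C_D$-Lipschitz function of at most $C_D$ parameters and magnetizations. By Lemma 4.3, its mean changes by at most $C_Dr$ between $\theta^*$ and $\theta$. Each row has at most $C_D$ such entries. Therefore
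$$\|\mathbf H(\theta)-\mathbf H(\theta^*)\|\le C_Dr+C\sum_{d>D}(d+1)\varrho^d.$$
Choose $D$ and then $r$ to make this at most $c/2$. ∎

### C.3 Proof of Theorem 3.2(ii)

Here constants depend only on $a,b$. We may assume $r\le1/2$, and we put $s=1-r$.

We use the following consequence of Taylor's theorem. If $|\mathbb EU|\le t$, $\mathbb EU^2\le t$ and $f(0)=0$, then
$$|\mathbb Ef(U)|\le t(|f'(0)|+\|f''\|_\infty).$$
Suppose independent variables $U_i\in[-b,b]$ satisfy these moment bounds with $t=t_i$. Let $G$ be a fixed smooth function that vanishes whenever one of its arguments does. Applying the inequality in each variable gives
$$\mathbb EG(U_1,U_2,\dots)=O\big(\textstyle\prod_it_i\big).\tag{19}$$

Choose a descendant subtree $T_x$ with $q_x=\kappa=\kappa(T,\theta^*)<1$. Call the children of $x$ vertices $1,2$, and call its third neighbor $3$. Then $q_3\ge\kappa$. By Lemma A.1, a vertex $v$ at depth $j$ in $T_x$ satisfies $\kappa\le q_v\le a^{-2j}\kappa$.

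Fix $k$. For small $\kappa$, there is thus no leaf within depth $k+1$ of $x$ in $T_x$. Set $\theta=s\theta^*$ on the top $k$ levels of edges of $T_1$ and $T_2$, and $\theta=\theta^*$ elsewhere. Then $\theta\in B(r)$.

Put $\alpha_v=\mathbb E[\sigma_vZ_v(\theta)]$ and $\beta_v=\mathbb EZ_v(\theta)^2$. At the bottom of the modified levels, both equal $q_v$. Higher up, at a vertex $u$ with children $v,v'$, the variable $U_v=\sigma_u\theta_vZ_v(\theta)$ is independent of $U_{v'}$. Its first two moments are $\theta_v\theta_v^*\alpha_v$ and $\theta_v^2\beta_v$. Apply (19) to
$$(U_v\oplus U_{v'})-U_v-U_{v'}\qquad\text{and}\qquad(U_v\oplus U_{v'})^2-U_v^2-U_{v'}^2 .$$
Inductively, with sums over the two children,
$$\alpha_u=s\sum_v(\theta_v^*)^2\alpha_v+O_k(\kappa^2),\qquad\beta_u=s^2\sum_v(\theta_v^*)^2\beta_v+O_k(\kappa^2).$$
The same recursion with $s=1$ holds for $q_u$. Therefore
$$\alpha_i=s^kq_i+O_k(\kappa^2),\qquad\beta_i=s^{2k}q_i+O_k(\kappa^2)\qquad(i=1,2).$$

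Now use (5) at $x$. It is unchanged when $Y_i$ is replaced by $U_i=\sigma_xY_i$. These three variables are independent, and $\mathbb EU_3=\mathbb EU_3^2=\theta_3^2q_3$. For small $\kappa$ we have $\beta_2\le C\kappa\le Cq_3$, and so
$$|\mathbf H_{11}(\theta)|+|\mathbf H_{33}(\theta)|\le C(\beta_1+\beta_2)q_3 .$$
For the mixed entry, write $(1-U_2^2)/\mathcal N^2=1+U_1G_1+U_2G_2$ with smooth $G_1,G_2$. Integrating in $U_3$ first gives $\mathbb E[U_1^2U_3G_1]=O(\beta_1q_3)$. By (19), $\mathbb E[U_1U_2U_3G_2]=O_k(\kappa^2q_3)$. The leading term is $\mathbb EU_1\,\mathbb EU_3=\theta_1^2\theta_3^2\alpha_1q_3$. Altogether,
$$\mathbf H_{11}(\theta)+2\mathbf H_{13}(\theta)+\mathbf H_{33}(\theta)\ge\kappa q_3\big(cs^k-Cs^{2k}-C_k\kappa\big).$$
This is positive if $k$ is large and then $\kappa$ is small. Coordinates $1$ and $3$ of $\theta$ equal their true values, so this direction of positive curvature is available within $B(r)$. ∎

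## D Proofs of the Finite-sample Guarantees

### D.1 Proof of Theorem 3.4

The likelihood of one sample is a sum of positive multiples of products $\prod_e(1+\theta_e\xi_e)$. On $B(r)$, each of its partial derivatives of order at most three is therefore bounded by $(1-\bar b)^{-3}$ times the likelihood. So the third derivatives of $\ell$ are at most $C$, and each Hessian entry is $Cn$-Lipschitz for $\|\cdot\|_\infty$.

Fix a small $\eta>0$ and take an $\eta/n^2$-net of $B(r)$ in that norm. It has at most $\exp(C_\eta n\log n)$ points. Put $\Lambda=n\log n\cdot\log(2/\varepsilon)$. Apply Bernstein's inequality to each entry at each net point, using (17) for the variance and the range. With probability at least $1-\varepsilon$, for all $\theta\in B(r)$ and all $e,f$,
$$|\widehat{\mathbf H}_{ef}(\theta)-\mathbf H_{ef}(\theta)|\le C_\eta\Big(N_{ef}\sqrt{\Lambda/m}+\bar b^{\operatorname{dist}(e,f)}\Lambda/m\Big)+\frac{C\eta}n.\tag{20}$$

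Put $\beta=\log_2(2\bar b^2)\in(0,\gamma-1)$. We claim that the matrix $(\bar b^{\operatorname{dist}(e,f)})$ has norm at most $Cn^\beta\log n$. For distances up to $D=\lceil2\log_2n\rceil$, use Lemma C.1 with $\varrho=\sqrt2\,\bar b$. The remaining entries contribute at most $2n\bar b^D\le2n^\beta$.

The right side of (20), as a matrix, thus has norm at most
$$C_\eta\Big(\sqrt{\Lambda/m}+n^\beta\log n\cdot\Lambda/m\Big)+C\eta.$$
Take $\eta$ small and then the constant in (1) large. This norm is then as small as we wish, and Theorem 3.2(i) gives the result. ∎

On the same event, (20) and Lemma C.2 also give
$$\|R\|\le C,\qquad\text{where }R_{ef}=\sup_{\theta\in B(r)}|\widehat{\mathbf H}_{ef}(\theta)|.\tag{21}$$

### D.2 Proof of Theorem 3.6

We use the standard Hellinger bracketing argument (see Wong & Shen, 1995).

If $\theta\notin B(r/8)$, then $|\theta_e^2-(\theta_e^*)^2|\ge ar/8$ for some $e$. By (18), one of the four means $\mu_{ij}(\theta)$ differs from $\mu_{ij}^*$ by at least a constant. Since $|X_iX_j|\le1$, the two laws of the leaf spins are separated in total variation by a constant. Their Hellinger affinity is therefore at most $e^{-c_1}$ for a constant $c_1>0$. Markov's inequality for the square root of the likelihood ratio gives
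$$\mathbb P\big(\ell_m(\theta)\ge\ell_m(\theta^*)-c_1\big)\le e^{-c_1m/2}.$$

Put $\eta=\min(c_1/4,r/8)$. Round each coordinate of an arbitrary $\theta\in[0,1]^E$ down to a multiple of $\eta/n$, obtaining $\theta'$. Then $1\pm\theta_e\le(1+\eta/n)(1\pm\theta'_e)$, so $\ell_m(\theta)\le\ell_m(\theta')+2\eta$. There are at most $e^{Cn\log n}$ rounded points. By (1) and a union bound, with probability at least $1-\varepsilon$,
$$\ell_m(\theta)<\ell_m(\theta^*)-c_1/2\qquad\text{for all }\theta\in[0,1]^E\setminus B(r/4).\tag{22}$$

Every maximizer thus lies in $B(r/4)$. On the event of Theorem 3.4 it is unique, and strong concavity gives $\|\hat\theta-\theta^*\|\le C\|\nabla\ell_m(\theta^*)\|$. This gradient is an average of $m$ independent centered vectors of norm at most $C\sqrt n$. Its expected norm is at most $C\sqrt{n/m}$. By the bounded differences inequality, its norm is at most $C\sqrt{n\log(2/\varepsilon)/m}$ with probability at least $1-\varepsilon$. ∎

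### D.3 Proof of Theorem 3.7

Work on the three events above. Since $\nabla\ell_m(\hat\theta)=0$, the gap $\mathcal G(\theta)=\ell_m(\hat\theta)-\ell_m(\theta)$ is comparable to $\|\theta-\hat\theta\|^2$ on $B(r)$.

*Confinement.* In case (b), $\hat\theta\in Q\subset B(r)$. In case (a), suitable constants in (a) and (1) ensure that $\mathcal G(\theta^0)\le c_1/2$. Updates never decrease $\ell_m$, so (22) keeps all intermediate points in $B(r/4)$.

*One sweep.* We follow the scheme of Luo & Tseng (1993), with (21) supplying a dimension-free constant. Let the sweep take $\theta$ to $\theta^+$, and put $x_e=|\theta_e^+-\theta_e|$. Strong concavity in each coordinate gives
$$\mathcal G(\theta)-\mathcal G(\theta^+)\ge c\|x\|^2.$$
Let $\theta^{[e]}$ be the point just after edge $e$ is updated. Optimality of that update gives $\partial_e\ell_m(\theta^{[e]})(\hat\theta_e-\theta_e^+)\le0$. Also
$$|\partial_e\ell_m(\theta^+)-\partial_e\ell_m(\theta^{[e]})|\le(Rx)_e.$$
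By concavity and (21),
$$\mathcal G(\theta^+)\le\langle\nabla\ell_m(\theta^+),\hat\theta-\theta^+\rangle\le C\|x\|\,\|\hat\theta-\theta^+\|\le C\|x\|\sqrt{\mathcal G(\theta^+)}.$$
Hence $\mathcal G(\theta^+)\le C(\mathcal G(\theta)-\mathcal G(\theta^+))$. Each sweep multiplies the gap by at most $C/(1+C)$, which proves the rate.

*Initialization.* Every descendant subtree has a leaf at depth at most $\log_2n$. Identity (18) remains valid when each $X_i$ is replaced by the spin of such a leaf in its subtree. Estimate $\theta_e$ by solving (18) with empirical means.

If $a>1/\sqrt2$, the true means are at least $a^{2\log_2n+3}\ge cn^{-1+c}$. By Hoeffding's inequality and (1) with $\gamma=2$, all $O(n)$ of them are estimated to within any prescribed constant relative error, with probability at least $1-\varepsilon$. The estimate then lies in $B(r/4)$. ∎

## E Proof of the Lower Bound

We prove Theorem 3.5. Put $\delta=\varepsilon/20$ and $\nu=e^{2\delta}/\sqrt2$, and assume $1/\sqrt2<\vartheta\le\min(\nu,3/4)$. We will choose an integer $k$, then a number $\zeta\in(0,\delta)$, and then $\vartheta_\varepsilon$. All three depend only on $\varepsilon$.

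**A pattern with positive curvature.** The increasing map $z\mapsto\vartheta z\oplus\vartheta z$ has the fixed point $z_+=\sqrt{2\vartheta-1}/\vartheta$. Its iterates converge to $z_+$, uniformly over $z\in[\tanh(\delta/2),1]$ and $\vartheta\in[1/\sqrt2,3/4]$.

Let $1,2,3$ be the neighbors of the center, with subtrees $T_1,T_2,T_3$. Let $\mathbf x$ be the unit vector with entries $1/\sqrt2$ on the central edges $1$ and $3$. Suppose the three magnetizations are $(z_+,-z_+,z_+)$. By (5), $\partial_1^2\ell=\partial_3^2\ell=0$, and
$$\mathbf x^\top\nabla^2\ell\,\mathbf x=\frac{z_+^2}{1-\vartheta^2z_+^2}\ge\sqrt2.$$

We will modify only pendant parameters. Call a sample *good* if all its fields at height $d-k$ are at least $\delta/2$ in $T_1$ and $T_3$, and at most $-\delta/2$ in $T_2$. By monotonicity of (2) and continuity of (5), we can fix $k$ so that good samples have $\mathbf x^\top\nabla^2\ell\,\mathbf x\ge1.2$.

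Every sample has $\mathbf x^\top\nabla^2\ell\,\mathbf x\ge-C_0$ for an absolute constant $C_0$. It therefore suffices to find $\theta$ for which the fraction of samples that are not good is at most $c_0=0.2/(1.2+C_0)$.

**The parameter.** Put $\eta=n^{-1/2+\varepsilon/4}$. For a leaf $y$, let $s_y=-1$ if $y\in T_2$, and $s_y=1$ otherwise. On the pendant edge at $y$, set
$$\theta_y=\vartheta+s_y\eta\sum_{j=1}^m\sigma_y^{(j)}.$$
Keep the value $\vartheta$ on all other edges. By Hoeffding's inequality, with probability tending to one, all these sums are at most $\sqrt m\log n$ in absolute value. Since $\eta\sqrt m\le n^{-\varepsilon/4}$, the event $\mathcal A=\{\theta\in B(n^{-\varepsilon/5})\}$ has probability tending to one.

Fix $j$, and let $\theta^{(j)}$ be defined by omitting sample $j$ from the sums. It is independent of that sample, and
$$\theta_y\sigma_y^{(j)}=\theta_y^{(j)}\sigma_y^{(j)}+s_y\eta.\tag{23}$$
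Condition on the other samples, and assume $\theta^{(j)}\in B(2n^{-\varepsilon/5})$. This event is determined by those samples and contains $\mathcal A$.

**Growth of the shift.** We work in $T_1$. The other two subtrees are treated identically, with signs reversed in $T_2$.

For a non-leaf $v$, let $h_v$ be the field of sample $j$ computed at $\theta^{(j)}$. Let $h_v+\Delta_v$ be its field computed at $\theta$. For large $d$, these fields are bounded by an absolute constant. By (23), $\Delta_v\ge2\eta$ at height $1$. By monotonicity, $\Delta_v>0$ at all greater heights. Define
$$V_v=\max(1,\delta/\Delta_v),\qquad U_v=V_ve^{8|h_v|}\ge1.$$

Let $u$ have height at least $2$. The following sums run over its children $v$, and $v'$ denotes the sibling of $v$. By (6), $g_\vartheta'(h)\ge\vartheta e^{-2|h|}$. Therefore
$$\Delta_u\ge\sum_v\frac\delta{V_v}\,\vartheta e^{-2\delta-2|h_v|}.$$
Using $1/(s+t)\le(1/s+1/t)/4$ and $2\vartheta\ge\sqrt2$, we obtain
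$$V_u\le\frac12\sum_v\max\big(1,\nu V_ve^{2|h_v|}\big).$$
Moreover $|h_u|\le\vartheta(|h_v|+|h_{v'}|)$ and $8\vartheta\le6$. It follows that
$$U_u\le\frac12\sum_v\max(U_v^\vartheta,\nu U_v)\,e^{6|h_{v'}|}\le\frac12\sum_v\big(1+\nu(U_v-1)\big)e^{6|h_{v'}|}.\tag{24}$$
The last step uses concavity of $U\mapsto U^\vartheta$ and $\vartheta\le\nu<1$. The variable $|h_{v'}|$ depends only on the $\xi_e$ inside $T_{v'}$, so it is independent of $U_v$.

Since the fields are bounded, Lemma 4.3 gives
$$\mathbb Ee^{6|h_v|}-1\le C\big(\sqrt{q_v}+C_\vartheta n^{-\varepsilon/5}\big),$$
with $C$ absolute. By (8), we can choose $\vartheta_\varepsilon$ so that the following holds for each $\vartheta\le\vartheta_\varepsilon$. There is a height $i_0\ge1$ such that, for all large $d$, we have $\mathbb Ee^{6|h_v|}\le1+\zeta$ at every height $i\ge i_0$.

Let $u_i$ be the maximum of $\mathbb EU_v-1$ over the vertices at height $i$. The bound at height $1$ and (24) give
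$$u_{i_0}\le C_{i_0}/\eta,\qquad u_{i+1}\le\nu(1+\zeta)u_i+\zeta\quad(i\ge i_0).$$
We have $\nu(1+\zeta)\le e^{3\delta}/\sqrt2<5/6$. Since $3\delta<(\varepsilon/4)\log2$, we also have $\eta^{-1}(e^{3\delta}/\sqrt2)^d\to0$. Hence $u_{d-k}\le7\zeta$ for all large $d$, uniformly in $m$, $j$ and the conditioning.

**Conclusion.** If $U_v\le1+\delta$, then $|h_v|\le\delta/8$ and $\Delta_v\ge\delta/(1+\delta)$. This gives $h_v+\Delta_v\ge\delta/2$. Markov's inequality and a union bound over the $3\cdot2^k$ vertices at height $d-k$ yield
$$\mathbb P\big(\mathcal A\cap\{\text{sample }j\text{ is not good}\}\big)\le21\cdot2^k\zeta/\delta.$$
Choose $\zeta$ so that the right side is at most $c_0\varepsilon/2$. By Markov's inequality, the probability that $\mathcal A$ holds and more than $c_0m$ samples are not good is at most $\varepsilon/2$. For large $d$ we also have $\mathbb P(\mathcal A^c)\le\varepsilon/2$. Outside these two events, $\theta\in B(n^{-\varepsilon/5})$ and $\mathbf x^\top\widehat{\mathbf H}(\theta)\mathbf x\ge1$. ∎
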